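\documentclass{scrartcl}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{cited}{Theorem}

\def\N{{\mathbb{N}}}
\def\Qbar{\overline{\mathbb{Q}}}
\def\proba{{\mathbb{P}}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}
\def\eps{\varepsilon}
\def\sink{\mathbf{1}}
\def\saddle{\boldsymbol{\beta}}
\def\basin{\mathcal{B}}
\def\bidisc{\mathcal{D}}

\begin{document}

\title{Of Queues and Transcendence: two Bernoulli flows with a non-algebraic decay rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The kernel method gives the exact tail asymptotics of several slotted queueing systems.
For bounded batches with rational probabilities, the decay rates that it produces are algebraic numbers.
We show that this property can fail for a single server, as soon as flows are told apart.
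The server has unit rate, picks a waiting packet uniformly at random, and is fed by two Bernoulli flows.
We express the joint stationary generating function with a Kummer function.
If the arrival probabilities are rational, the queue is stable and the flows can send simultaneously,
then the decay rate of the total backlog is rational, while that of each flow is \emph{transcendental}.
The form of the asymptotics does survive.
For a stable queue with two flows, bounded and possibly dependent batches that can total two packets or more,
and any positive weights in the random selection,
each flow has a tail equivalent to $C\delta^{-R}$.
The rate $\delta$ is located by a separatrix of a planar differential system, and $C$ is explicit in terms of $\delta$.
\end{abstract}

\section{Introduction}

A buffer is dimensioned from the probability that its backlog reaches a threshold $R$.
When several flows share a link but have separate buffers, this probability is needed for each flow.
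It often behaves like $C\delta^{-R}$, and any error on the \emph{decay rate} $\delta$ is amplified exponentially.

Bouillard, Comte, de Panafieu and Mathieu~\cite{BCPM18} computed $C$ and $\delta$ with the kernel method
for a single queue, a priority queue and a tandem.
Their conclusion points to two further goals: other service policies, and an analysis that does not aggregate the packets of a queue.
Their decay rates are roots of polynomial equations, so they are algebraic when the batches are bounded and their probabilities are rational.
For such inputs, the same holds for the rates of the martingale and moment generating function bounds
of stochastic network calculus~\cite{PC14,BNS21,Bou22}.
It also holds for reflected walks with small steps in the quarter plane,
whose dominant singularities are defined by polynomial equations even when the generating function is not algebraic~\cite{Miy09,Zha21}.
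This last class contains the discrete generalized processor sharing of~\cite{WLB10} with Bernoulli flows,
in which the server chooses between two backlogged flows with fixed probabilities.
At the other extreme, decay rates of constrained walks in arbitrary dimension cannot be computed by any algorithm~\cite{Gam07}.

We show that algebraicity is already lost with one server and two Bernoulli flows,
when the server picks a waiting packet uniformly at random.
For independent flows with rates $a,b>0$ and $a+b<1$, the decay rate of the first flow is
\[
\delta = 1+\frac{\xi}{ab},
\qquad\text{where $\xi$ is the real zero of } {}_1F_1(-a;\,1-a-b;\,x).
\]
This number is transcendental whenever $a$ and $b$ are rational.
Hence no refinement of the above techniques that ends in a polynomial equation over $\mathbb{Q}$ can find it.
Among the combinations of the two backlogs with non-negative integer coefficients,
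only the multiples of their sum have an algebraic decay rate.
We know of no earlier queue with bounded batches and rational data whose decay rate has been proved transcendental.

The policy is known as random order of service, and its weighted version as relative priorities~\cite{HW97}.
Partial differential equations like our Eq.~\eqref{eq:pde} have been used to derive moments and heavy-traffic limits,
for this policy~\cite{KKK11,AIV11} and for discriminatory processor sharing~\cite{RS96,VBMN20}.
The link between processor sharing and branching processes is also known~\cite{Gri92}.
Antal and Krapivsky~\cite{AK10} solved a different two-type branching process
by reducing a Riccati equation to a confluent hypergeometric one, and we use a reduction of the same kind.
The transcendence of values of Kummer functions belongs to the Siegel--Shidlovskii theory~\cite{Shi89,Beu06}.
Our contributions are the exact solution of the queue, its arithmetic consequences,
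and the exact per-flow asymptotics for bounded batches.

The facts that we need on Kummer functions are collected in \S\ref{sec:gf}.
The example is solved in \S\ref{sec:bernoulli}, which ends with the main result, Theorem~\ref{th:main}.
Batches and weights are treated in \S\ref{sec:ext}, and numerical values are given in \S\ref{sec:num}.

\section{Generating functions and $E$-functions}
\label{sec:gf}

Let $\Z$ be a random variable with values in $\N$ and generating function $Z(u)=\sum_n\proba(\Z=n)u^n$.
Its \emph{decay rate} is the radius of convergence of $Z$. Its tail is encoded by
\begin{equation}
\label{eq:tail}
\sum_{R\ge0}\proba(\Z\ge R)u^R=\frac{1-uZ(u)}{1-u}.
\end{equation}

Let $\Qbar$ be the field of algebraic numbers.
An \emph{$E$-function} is a series $\sum_n e_nx^n/n!$ with $e_n\in\Qbar$
that satisfies a linear differential equation over $\Qbar(x)$,
and such that the logarithmic height of $(e_0,\dots,e_n)$ is $O(n)$.
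We use the following form of the Siegel--Shidlovskii theorem.

\begin{cited}[Beukers {\cite[Cor.~1.4]{Beu06}}]
Let $\mathbf f=(f_1,\dots,f_n)$ be a vector of $E$-functions such that $\mathbf f'=M\mathbf f$,
where the matrix $M$ has entries in $\Qbar(x)$.
Suppose that $f_1,\dots,f_n$ are linearly independent over $\Qbar(x)$.
If $x_0\in\Qbar$ is neither $0$ nor a pole of $M$, then $f_1(x_0),\dots,f_n(x_0)$ are linearly independent over $\Qbar$.
\end{cited}

The example that matters here is Kummer's function, with parameters $0<a<1$ and $\eps>0$:
\[
f(x)={}_1F_1(-a;\eps;x)=\sum_{n\ge0}\frac{(-a)(1-a)\cdots(n-1-a)}{\eps(\eps+1)\cdots(\eps+n-1)}\,\frac{x^n}{n!}.
\]
It is entire, of exponential type, and satisfies
\begin{equation}
\label{eq:kummer}
xf''+(\eps-x)f'+af=0,\qquad f(0)=1,\qquad f'(0)=-a/\eps.
\end{equation}
Its logarithmic derivative $L=f'/f$ therefore satisfies
\begin{equation}
\label{eq:logder}
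x(L'+L^2)+(\eps-x)L+a=0.
\end{equation}
When $a$ and $\eps$ are rational, $f$ and $f'$ are $E$-functions, by a result of Siegel (see~\cite[Ch.~5]{Shi89}).
The next properties are classical, and we prove them for completeness.

\begin{lemma}
\label{lem:kummer}
\begin{enumerate}
\item All derivatives of $f$ of order at least $1$ are negative on $\mathbb R$.
In particular, $f$ has a unique real zero $\xi$, which is simple and positive.
\item The function $L$ is not rational, and $f$ has infinitely many complex zeros.
\item If $a$ and $\eps$ are rational and $x_0\in\Qbar\setminus\{0\}$,
then $f(x_0)$ and $f'(x_0)$ are linearly independent over $\Qbar$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By Euler's integral representation, $f'(x)=-\frac a\eps\,{}_1F_1(1-a;1+\eps;x)$ is a negative multiple of
$\int_0^1e^{xt}t^{-a}(1-t)^{a+\eps-1}\,dt$.
This gives the signs. Thus $f$ is decreasing and concave, with $f(0)=1$.

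2. Suppose that $L$ is rational.
It is bounded at infinity, since otherwise the term $xL^2$ would dominate Eq.~\eqref{eq:logder}.
Hence $L=\gamma+n/x+O(x^{-2})$, where the sum of residues $n\in\N$ is the number of zeros of $f$.
The terms of order $x$ and $1$ in Eq.~\eqref{eq:logder} give
\[
\gamma^2=\gamma,\qquad (2\gamma-1)n+\eps\gamma+a=0.
\]
So $n=a$ or $n=-a-\eps$, and neither belongs to $\N$.
If $f$ had finitely many zeros, Hadamard's factorization would make it a polynomial times an exponential, and $L$ would be rational.

3. By Eq.~\eqref{eq:kummer}, the vector $(f,f')$ solves a linear system whose only finite pole is $0$.
Its entries are linearly independent over $\Qbar(x)$ by part~2, so Beukers' theorem applies.
\end{proof}

\section{The shared server with two Bernoulli flows}
\label{sec:bernoulli}

This section derives the stationary distribution of the example, and then its asymptotic and arithmetic properties.

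\subsection{Queueing model}

In each time slot, the server first removes one packet, chosen uniformly among those present, if there are any.
Then $\A_t$ packets of flow~1 and $\B_t$ packets of flow~2 arrive.
The pairs $(\A_t,\B_t)$ are i.i.d.\ with values in $\{0,1\}^2$. We write
\[
a=\proba(\A_t=1),\qquad b=\proba(\B_t=1),\qquad c=\proba(\A_t=\B_t=1),
\]
so that independent flows correspond to $c=ab$. Throughout this section, we assume that
\begin{equation}
\label{eq:hyp}
c>0\qquad\text{and}\qquad \eps=1-a-b>0.
\end{equation}
The first condition allows a queue to form, and the second is the stability condition.
The generating function of the arrivals is
\[
F(u,v)=1+a(u-1)+b(v-1)+c(u-1)(v-1),
\]
and we let $A(u)=F(u,1)$.

The total backlog evolves as the single-server queue of~\cite[\S3]{BCPM18} with arrivals $F(u,u)$.
The empty state is thus positive recurrent and has stationary probability $\eps$.
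The decay rate of the total backlog is the root larger than $1$ of $F(u,u)=u$, namely
\[
\beta=1+\eps/c.
\]
We denote by $(\X,\Y)$ the stationary backlogs of the two flows at the end of a slot.

\subsection{Generating function}

Let $\Pi(u,v)=\sum_{i,j}\pi(i,j)u^iv^j$ be the generating function of $(\X,\Y)$,
and let $Q(u,v)$ be that of the backlogs just after the service. Then $\Pi=FQ$. We also introduce
\[
G(u,v)=\sum_{(i,j)\ne(0,0)}\frac{\pi(i,j)}{i+j}\,u^iv^j.
\]
The three series converge for $|u|,|v|<\beta$. Partial derivatives are written as subscripts.

\begin{lemma}
\label{lem:pde}
We have
\begin{equation}
\label{eq:pde}
(F-u)G_u+(F-v)G_v=\eps(1-F).
\end{equation}
In the variables $x=c(u-v)$ and $y=c(v-1)$, the function $Q$ is the only formal power series that satisfies
\begin{equation}
\label{eq:kernel}
(kQ)_y-xQ_x=-\eps,\qquad\text{where}\quad k(x,y)=ax+(x-\eps)y+y^2.
\end{equation}
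\end{lemma}

\begin{proof}
By definition, $\Pi=\eps+uG_u+vG_v$.
In a state $(i,j)\neq(0,0)$, flow~1 is served with probability $i/(i+j)$, so $Q=\eps+G_u+G_v$.
The relation $\Pi=FQ$ is then Eq.~\eqref{eq:pde}.

In the new variables, $c(F-v)=k$ and $c(F-u)=k-x$, while $\partial_u=c\,\partial_x$ and $\partial_u+\partial_v=c\,\partial_y$.
Thus $Q=\eps+cG_y$, and Eq.~\eqref{eq:pde} becomes $kG_y-xG_x=-\eps(k+y)/c$, that is,
\[
kQ-cxG_x=-\eps y.
\]
Differentiating with respect to $y$ gives Eq.~\eqref{eq:kernel}.
As $\beta>1$, the function $Q$ is analytic at $x=y=0$.

Finally, the operator on the left-hand side of Eq.~\eqref{eq:kernel} maps $x^iy^j$ to
\[
-\big(i+\eps(j+1)\big)x^iy^j+aj\,x^{i+1}y^{j-1}+\text{terms of degree }i+j+1.
\]
If monomials are ordered by total degree and then by degree in $x$,
this operator is triangular with a non-zero diagonal. It is therefore injective.
\end{proof}

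\subsection{From the kernel to an invariant curve}

When $x=0$, that is, when the flows are aggregated, the proof above gives $kQ=-\eps y$.
This is the Pollaczek--Khinchine formula, and the pole of $Q$ is a root of the kernel $k$.
For general $x$, we look for a solution that still has a single pole in $y$, of the form $Q=\eps/(r(x)-y)$.
Since $k$ is monic and quadratic in $y$, we have $k(x,r)=k+(r-y)k_y+(r-y)^2$. It follows that
\[
(kQ)_y-xQ_x=\eps\,\frac{k+(r-y)k_y+xr'}{(r-y)^2}
=-\eps+\eps\,\frac{k(x,r)+xr'}{(r-y)^2}.
\]
The kernel equation $k(x,r)=0$ is thus replaced by the Riccati equation
\begin{equation}
\label{eq:riccati}
k(x,r)+xr'=0,
\end{equation}
which says that the curve $y=r(x)$ is invariant under the system $\dot x=-x$, $\dot y=k$.

We need a solution that is analytic and non-zero at $0$.
Take $r=-af/f'$, with $f={}_1F_1(-a;\eps;\cdot)$. By Eq.~\eqref{eq:kummer}, $r(0)=\eps$ and
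\[
xr'=-ax+af\,\frac{(x-\eps)f'-af}{f'^2}=-ax-(x-\eps)r-r^2,
\]
which is Eq.~\eqref{eq:riccati}. The uniqueness in Lemma~\ref{lem:pde} now proves the following formula.

\begin{theorem}
\label{th:gf}
For two Bernoulli flows satisfying~\eqref{eq:hyp} and served uniformly at random,
\begin{equation}
\label{eq:joint}
\Pi(u,v)=\frac{-\eps\,F(u,v)\,f'\big(c(u-v)\big)}{a\,f\big(c(u-v)\big)+c(v-1)\,f'\big(c(u-v)\big)}.
\end{equation}
\end{theorem}

\subsection{Asymptotic performance}

Setting $v=1$ gives the generating function of $\X$:
\begin{equation}
\label{eq:marginal}
\Pi(u,1)=-\frac\eps a\,A(u)\,L\big(c(u-1)\big).
\end{equation}
It is meromorphic in the whole plane.
By Lemma~\ref{lem:kummer}, it has infinitely many poles, because $A$ can cancel at most one.
It is therefore not D-finite: it solves no linear differential equation with polynomial coefficients.

Let $\delta=1+\xi/c$.
By the same lemma, $f(c(u-1))=f_0-\sum_{n\ge1}f_nu^n$ with all $f_n>0$, and $f_0=\sum_{n\ge1}f_n\delta^n$.
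The triangle inequality shows that $\delta$ is the only zero of this function in the disc $|u|\le\delta$.
The series~\eqref{eq:tail} for $\X$ thus has a single pole in this disc, with polar part
\[
\frac{\eps A(\delta)}{ac(\delta-1)}\cdot\frac1{1-u/\delta}.
\]
Using $A(\delta)=1+a\xi/c$, we obtain the tail of $\X$.

\begin{theorem}
\label{th:tail}
Under the assumptions of Theorem~\ref{th:gf}, the generating function of $\X$ is not D-finite, and
\begin{equation}
\label{eq:asympt}
\proba(\X\ge R)\underset{R\to\infty}{\sim}C\delta^{-R},
\qquad \delta=1+\frac\xi c,\qquad C=\frac\eps c+\frac\eps{a\xi},
\end{equation}
where $\xi$ is the real zero of ${}_1F_1(-a;1-a-b;x)$.
\end{theorem}

\subsection{Transcendence}

Suppose now that $a$, $b$ and $c$ are rational.

\paragraph{Decay rates}
Let $(u,v)\in\Qbar^2$ be a zero of the denominator of Eq.~\eqref{eq:joint}.
Then $af(x)+yf'(x)=0$, with $x$ and $y$ algebraic and $a\ne0$.
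Lemma~\ref{lem:kummer} forces $x=0$, and then $y=\eps$.
In other words, \emph{$(\beta,\beta)$ is the only algebraic point at which the denominator vanishes}.

Let $m,n\in\N$, not both zero, and let $\delta_{m,n}$ be the decay rate of $m\X+n\Y$.
It is larger than $1$, because $m\X+n\Y\le(m+n)(\X+\Y)$.
It is finite by Theorem~\ref{th:tail}, applied to flow~1 if $m\geq1$ and to flow~2 otherwise.
By Pringsheim's theorem, it is a singularity of $s\mapsto\Pi(s^m,s^n)$.
The numerator and the denominator of Eq.~\eqref{eq:joint} are entire,
so the denominator vanishes at $(\delta_{m,n}^m,\delta_{m,n}^n)$.
If $m\neq n$, this point is not $(\beta,\beta)$, so $\delta_{m,n}$ is transcendental.
If $m=n$, then $\delta_{m,n}=\beta^{1/m}$.
The case $(m,n)=(1,0)$ shows that $\delta$, $\xi$ and $C$ are transcendental.

\paragraph{Overflow probabilities}
By Eq.~\eqref{eq:logder} and induction, the $n$-th derivative of $L$ is a polynomial of degree $n+1$ in $L$,
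with coefficients in $\mathbb Q[1/x]$ and leading coefficient $(-1)^nn!$.
Expand Eq.~\eqref{eq:marginal} at $u=0$.
Since $A(0)\ne0$, the probability $\proba(\X=n)$ is a polynomial of degree exactly $n+1$ in $L(-c)$, with rational coefficients.
Hence $\proba(\X\ge R)=1-\sum_{n<R}\proba(\X=n)$ is such a polynomial of degree exactly $R$.
The number $L(-c)$ is transcendental by Lemma~\ref{lem:kummer}. This completes the proof of our main result.

\begin{theorem}
\label{th:main}
Consider two Bernoulli flows served uniformly at random, with rational parameters $a,b,c$ such that $c>0$ and $a+b<1$.
\begin{enumerate}
\item For $m,n\in\N$ not both zero, the decay rate of $m\X+n\Y$ is algebraic if and only if $m=n$.
\item The constants $\delta$ and $C$ of Eq.~\eqref{eq:asympt} are transcendental, and so is $\proba(\X\ge R)$ for every $R\ge1$.
\end{enumerate}
\end{theorem}

In particular, any valid bound $\proba(\X\ge R)\le KR^d\gamma^{-R}$ with $\gamma>0$ algebraic has $\gamma<\delta$.
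It overestimates the overflow probability by a factor that grows exponentially with $R$.

\section{Extension to batches and weights}
\label{sec:ext}

The closed form of \S\ref{sec:bernoulli} relies on the kernel being quadratic.
The invariant curve does not, and we now show that it is enough to obtain exact asymptotics.

\subsection{Queueing model and generating function}

The arrivals are still i.i.d.\ over time, but their generating function $F(u,v)$ is any polynomial with
\begin{equation}
\label{eq:hyp2}
\deg F\ge2,\qquad a=F_u(1,1)>0,\qquad b=F_v(1,1)>0,\qquad \eps=1-a-b>0,
\end{equation}
where $\deg$ is the total degree. The last condition implies $F(0,0)>0$.
As before, $A(u)=F(u,1)$, and $\beta$ is the root larger than $1$ of $F(u,u)=u$.
Packets of flows~1 and~2 have weights $g>0$ and $h>0$:
in a state $(i,j)\neq(0,0)$, flow~1 is served with probability $gi/(gi+hj)$, and flow~2 otherwise.

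Define $G$ with the denominator $gi+hj$ instead of $i+j$.
Then $\Pi=\eps+guG_u+hvG_v$ and $Q=\eps+gG_u+hG_v$, so that $\Pi=FQ$ reads
\begin{equation}
\label{eq:pde2}
VG=\eps(1-F),\qquad\text{where}\quad V=g(F-u)\,\partial_u+h(F-v)\,\partial_v.
\end{equation}
Eliminating $G_v$ at $v=1$ gives
\begin{equation}
\label{eq:crossing}
(A(u)-1)\,\Pi(u,1)=g\,A(u)\,(u-1)\,G_u(u,1).
\end{equation}

We study the orbits $z_t=(u_t,v_t)\in\mathbb C^2$ of $V$, in real time:
\begin{equation}
\label{eq:ode}
\dot u=g\,(F(u,v)-u),\qquad \dot v=h\,(F(u,v)-v).
\end{equation}
These are the backward equations of a branching process
in which packets die at rate $g$ or $h$ and leave offspring distributed according to $F$.
During a busy period, the queue is the jump chain of this process.

All equilibria of~\eqref{eq:ode} lie on the diagonal. Two of them are $\sink=(1,1)$ and $\saddle=(\beta,\beta)$.
The Jacobian matrix is
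\[
\begin{pmatrix}g(F_u-1)&gF_v\\ hF_u&h(F_v-1)\end{pmatrix},
\qquad\text{with determinant } gh(1-F_u-F_v).
\]
At $\sink$, its trace is negative and its determinant is positive, so $\sink$ attracts nearby orbits exponentially fast.
At $\saddle$, convexity gives $F_u+F_v>1$, so the Jacobian $J$ has eigenvalues $\mu>0>-\nu$.
Here $\mu$ is the positive solution of
\begin{equation}
\label{eq:mu}
\frac{gF_u(\beta,\beta)}{g+\mu}+\frac{hF_v(\beta,\beta)}{h+\mu}=1.
\end{equation}
By the Perron--Frobenius theorem, $\mu$ has a positive left eigenvector $\ell$.
The right eigenvector for $-\nu$ is orthogonal to $\ell$, so its coordinates have opposite signs.

Let $\basin\subset\mathbb C^2$ be the open set of points whose orbit converges to $\sink$. The formula
\begin{equation}
\label{eq:continuation}
z_0\longmapsto G(\sink)+\eps\int_0^\infty\big(F(z_t)-1\big)\,dt
\end{equation}
defines a holomorphic solution of Eq.~\eqref{eq:pde2} on $\basin$, since the integral converges locally uniformly.
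We will see that it continues $G$.

\subsection{The separatrix}

We write $|z|=(|u|,|v|)$ and $\|z\|=\max(|u|,|v|)$, and we compare vectors coordinatewise.
Let $\bidisc=\{z:\|z\|\le\beta\}$.

\begin{lemma}
\label{lem:basin}
Let $\bar z_0$ have positive coordinates, and suppose that its orbit $\bar z_t$ converges to $\saddle$.
If $|z_0|\le\bar z_0$ and $z_0\ne\bar z_0$, then $|z_t|<\bar z_t$ for all $t>0$, and $z_0\in\basin$.
In particular, $\bidisc\setminus\{\saddle\}\subset\basin$.
\end{lemma}

\begin{proof}
System~\eqref{eq:ode} is equivalent to
\begin{equation}
\label{eq:integral}
u_t=e^{-gt}u_0+\int_0^tge^{-g(t-s)}F(z_s)\,ds,\qquad
v_t=e^{-ht}v_0+\int_0^the^{-h(t-s)}F(z_s)\,ds.
\end{equation}
The coefficients of $F$ are non-negative.
Picard iteration thus shows that an orbit that starts below a non-negative orbit in modulus exists as long as the latter and stays below it.
In particular, $|z_t|\le\bar z_t$.
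The same iteration shows that $\{\|z\|\le\rho\}$ is forward invariant for $1\le\rho\le\beta$, because $F(\rho,\rho)\le\rho$.

\emph{Strict inequality.}
Suppose that $|u_t|=\bar u_t$ for some $t>0$.
Then $|u_0|=\bar u_0$ and, for all $s\le t$, the number $F(z_s)$ has modulus $F(\bar z_s)$ and the same argument as $u_0$.
Since $F(0,0)>0$, every monomial of $F$ takes the same value at $z_s$ and at $\bar z_s$.
So $F(z_s)>0$ and $u_0=\bar u_0$.
Some monomial contains $v$, hence $|v_t|=\bar v_t$, and the same argument gives $v_0=\bar v_0$.
This contradicts $z_0\neq\bar z_0$. The second coordinate is treated symmetrically.

\emph{The case $\bar z_0=\saddle$.}
Now $\|z_1\|<\beta$, so $\sigma=\limsup\|z_t\|$ is less than $\beta$.
Eq.~\eqref{eq:integral} gives $\sigma\le F(\sigma,\sigma)$, whence $\sigma\le1$.
Consequently, $|F(z_t)-1|\le(a+b+o(1))\|z_t-\sink\|$.
By Eq.~\eqref{eq:integral} again,
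\[
\limsup\|z_t-\sink\|\le(a+b)\limsup\|z_t-\sink\|,
\]
and so $z_t\to\sink$.

\emph{The general case.}
Let $(z'_t)_{t\ge1}$ be the real orbit with $z'_1=|z_1|$.
By the strict inequality, $d_t=\bar z_t-z'_t$ has positive coordinates.
If $d_t$ tended to $0$, we would have $\dot d_t=(J+o(1))d_t$, and therefore $\ell\dot d_t=(\mu+o(1))\,\ell d_t$.
The positive quantity $\ell d_t$ would eventually increase, a contradiction.
So $z'_t$ has a limit point in $\bidisc\setminus\{\saddle\}$, which is contained in the open set $\basin$.
Hence $z'_t\to\sink$. As $|z_t|\le z'_t$, the orbit $z_t$ enters the interior of $\bidisc$, and $z_0\in\basin$.
\end{proof}

The interior of $\bidisc$ is forward invariant and contained in $\basin$.
Integrating Eq.~\eqref{eq:pde2} along orbits shows that $G$ coincides there with~\eqref{eq:continuation}.
Thus $G$ and $\Pi=\eps+guG_u+hvG_v$ extend holomorphically to $\basin$, where Eqs.~\eqref{eq:pde2} and~\eqref{eq:crossing} remain valid.

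\begin{lemma}
\label{lem:delta}
There is a unique $\delta>0$ such that the orbit of $(\delta,1)$ converges to $\saddle$. It satisfies $\delta>\beta$.
\end{lemma}

\begin{proof}
Uniqueness follows from Lemma~\ref{lem:basin}.
The real stable curve of $\saddle$ has a branch on which $u>\beta>v$ and $\dot u<0<\dot v$ near $\saddle$.
Follow this branch backward in time, as long as $v\ge1$.
The velocity solves a linear system with positive off-diagonal entries,
for which the closed quadrants $\pm\mathbb R_+^2$ are forward invariant.
The signs $\dot u<0<\dot v$ therefore persist backward, and $v<F<u$ along the branch.

Suppose that the branch never reaches $v=1$.
If $u$ stayed bounded, the branch would converge monotonically to an equilibrium off the diagonal, which is impossible.
So $u\to\infty$. Since $F\ge A(u)\ge1+a(u-1)$ and $v<\beta$, we have, for large $u$,
\[
\frac{dv}{du}=-\frac{h(F-v)}{g(u-F)}\le-\frac{h\,(1+a(u-1)-\beta)}{gu}\longrightarrow-\frac{ha}{g}<0.
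\]
Then $v$ does reach $1$, a contradiction.
\end{proof}

\subsection{Asymptotic performance}

By the two lemmas, $\Pi(u,1)$ is holomorphic at every point of the disc $|u|\le\delta$ other than $\delta$.
When $u$ is close to $\delta$, the orbit of $(u,1)$ spends a long time near $\saddle$,
and this makes the integral~\eqref{eq:continuation} diverge logarithmically.

\begin{lemma}
\label{lem:log}
Let $\kappa=\eps(\beta-1)/\mu$. There are $\theta_0>0$, $\eta\in(0,1)$ and a constant $K_1$ with the following property.
For $u\neq\delta$ close to $\delta$ with $|\arg(\delta-u)|\le\frac\pi2+\theta_0$, the point $(u,1)$ belongs to $\basin$, and
\[
G(u,1)=-\kappa\log(\delta-u)+K_1+O(|\delta-u|^\eta).
\]
\end{lemma}

\begin{proof}
\emph{Coordinates.}
A holomorphic planar vector field with eigenvalues $\mu>0>-\nu$ at an equilibrium has two holomorphic invariant curves through it,
tangent to the eigenvectors (Hadamard--Perron theorem, \cite[\S7]{IY08}).
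Taking these curves as axes gives local coordinates $(p,q)$ centered at $\saddle$ in which
\[
V=pM\,\partial_p-qN\,\partial_q,\qquad M(0,0)=\mu,\qquad N(0,0)=\nu.
\]
Every holomorphic germ $\varphi$ with $\varphi(0,0)=0$ can be written as $\varphi=VP+O(pq)$ with $P$ holomorphic.
Indeed, take $P=P_1(p)+P_2(q)$ with
\[
P_1'(p)=\frac{\varphi(p,0)}{pM(p,0)},\qquad P_2'(q)=-\frac{\varphi(0,q)}{qN(0,q)},
\]
so that $\varphi-VP$ vanishes on both axes.
We apply this first to $M-\mu$ and replace $p$ by $pe^{-P}$.
We then apply it to $F-\beta$, and call the new primitive $P$. This yields
\begin{equation}
\label{eq:normal}
M=\mu+O(pq),\qquad F=\beta+VP+O(pq).
\end{equation}

\emph{Passage near $\saddle$.}
Fix a small closed box $|p|,|q|\le\rho$ inside the chart, on which $\mu/2\le\operatorname{Re}M\le2\mu$ and $\operatorname{Re}N\ge\nu/2$.
An orbit that starts at $(p_0,q_0)$ in the box, with $0<|p_0|<\rho$, leaves it at a time $T$ at which $|p_T|=\rho$. Moreover,
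\[
T\ge\frac{\log(\rho/|p_0|)}{2\mu},\qquad |p_t|\le\rho e^{-\mu(T-t)/2},\qquad |q_t|\le\rho e^{-\nu t/2}\qquad(0\le t\le T).
\]
Hence, for some $\eta\in(0,1)$,
\begin{equation}
\label{eq:passage}
|q_T|+\int_0^T|p_tq_t|\,dt=O\big((1+T)e^{-\min(\mu,\nu)T/2}\big)=O(|p_0|^\eta).
\end{equation}
By Eq.~\eqref{eq:normal}, it follows that $\arg p_t=\arg p_0+O(|p_0|^\eta)$ for all $t\le T$.

\emph{Entrance.}
Choose $t_0$ such that the orbit of $(\delta,1)$ lies in the interior of the box from time $t_0$ on.
It then lies on the axis $p=0$.
For $u$ near $\delta$, let $(p_0(u),q_0(u))$ be the position at time $t_0$ of the orbit of $(u,1)$. It is holomorphic in $u$.
The differential of the time-$t_0$ map is invertible, and it sends the velocity at $(\delta,1)$ to a tangent vector of the axis $p=0$.
This velocity is not horizontal, since $\dot v=h(A(\delta)-1)>0$. Therefore $p_0'(\delta)\neq0$.
After multiplying $p$ by a constant of modulus $1$, we have
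\[
p_0(u)=\omega(\delta-u)\big(1+O(\delta-u)\big)\qquad\text{for some }\omega>0.
\]

\emph{Exit.}
Given $|\theta|\le\pi/2$, let $u$ tend to $\delta$ within the disc $|u|\le\delta$, in such a way that $\arg(\delta-u)\to\theta$.
The exit point tends to $(p,q)=(\rho e^{i\theta},0)$, and the exit time tends to infinity.
By Lemma~\ref{lem:basin}, these orbits are dominated by that of $(\delta,1)$, which converges to $\saddle$.
So the limit point belongs to $\bidisc\setminus\{\saddle\}$, and hence to $\basin$.
Being open, $\basin$ contains a neighborhood of the arc
\[
\Gamma=\{(\rho e^{i\theta},0):|\theta|\le\tfrac\pi2+2\theta_0\}
\]
for some $\theta_0\in(0,\pi/4)$.
For $u$ as in the statement, the exit point is within $O(|p_0|^\eta)$ of $\Gamma$, so $(u,1)\in\basin$.

\emph{Estimate.}
Consider $K=G+\eps P+\kappa\log p$, with the principal branch of the logarithm.
By Eqs.~\eqref{eq:pde2} and~\eqref{eq:normal},
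\[
VK=\eps(1-F+VP)+\kappa M=O(pq),
\]
uniformly in the box. On the axis $q=0$ this says that $K_p=0$, so $K$ takes a constant value $K_0$ on $\Gamma$.
Since $K$ is holomorphic near $\Gamma$, Eq.~\eqref{eq:passage} gives
\[
K(p_0,q_0)=K(p_T,q_T)+O(|p_0|^\eta)=K_0+O(|p_0|^\eta).
\]
Finally, $G(u,1)$ differs from the value of $G$ at $(p_0(u),q_0(u))$ by $\eps\int_0^{t_0}(F(z_t)-1)\,dt$.
This difference and $P(p_0(u),q_0(u))$ are both holomorphic at $u=\delta$, and the expansion follows.
\end{proof}

Cauchy's estimates give $G_u(u,1)=\kappa/(\delta-u)+O(|\delta-u|^{\eta-1})$ in the sector $|\arg(\delta-u)|\le\frac\pi2+\frac{\theta_0}2$.
By Eq.~\eqref{eq:crossing}, the series~\eqref{eq:tail} for $\X$ is then equal to
\[
\frac{g\kappa A(\delta)}{A(\delta)-1}\cdot\frac1{1-u/\delta}+O\big(|1-u/\delta|^{\eta-1}\big)
\]
near $\delta$ in this sector.
It is also holomorphic at the other points of the closed disc, hence in a $\Delta$-domain at $\delta$.
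By the transfer theorem~\cite[Th.~VI.3]{FS09}, a function that is holomorphic in such a domain
and is $O(|1-u/\delta|^{\eta-1})$ near $\delta$ has coefficients $O(R^{-\eta}\delta^{-R})$.
We have proved the following.

\begin{theorem}
\label{th:general}
Consider two flows with weights $g,h>0$, whose joint arrivals have a polynomial generating function satisfying~\eqref{eq:hyp2}.
With $\mu$ given by Eq.~\eqref{eq:mu} and $\delta$ by Lemma~\ref{lem:delta}, there is $\eta>0$ such that
\[
\proba(\X\ge R)=\frac{\eps\,g\,(\beta-1)}{\mu}\cdot\frac{A(\delta)}{A(\delta)-1}\;\delta^{-R}\,\big(1+O(R^{-\eta})\big).
\]
\end{theorem}

For Bernoulli flows and $g=h=1$, we have $\mu=\eps$, and we find Eq.~\eqref{eq:asympt} again by an independent route.
With equal weights, the theorem covers any finite number of flows, since all flows but one can be merged.
It does not assert that $\delta$ is transcendental, and this can fail.
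For example, suppose that $g=h$ and $F(u,v)=H(\alpha u+(1-\alpha)v)$,
so that each packet is assigned to flow~1 independently with probability $\alpha$.
The separatrix is then the line $\alpha u+(1-\alpha)v=\beta$, and $\delta=1+(\beta-1)/\alpha$.

\section{Numerical evaluation}
\label{sec:num}

We evaluate the formulas of \S\ref{sec:bernoulli} for independent flows with $a=b=2/5$,
which are the loads used in~\cite{BCPM18}. Then $c=4/25$, $\eps=1/5$ and
\[
f(x)=1-2x-\tfrac12x^2-\tfrac4{33}x^3-\tfrac{13}{528}x^4-\cdots.
\]
This gives $\xi\approx0.44471$, $\delta\approx3.7794$ and $C\approx2.3743$.
The total backlog has decay rate $\beta=9/4$.
Assigning each waiting packet to a flow by a fair coin toss would predict the rate $7/2$,
so this shortcut is exponentially inaccurate even for symmetric flows.

The table compares the exact tail, obtained by expanding Eq.~\eqref{eq:marginal}, with its equivalent.

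\begin{center}
\begin{tabular}{l|cccc}
$R$ & 1 & 2 & 3 & 4\\ \hline
$\proba(\X\ge R)$ & 0.5758 & 0.1644 & 0.04395 & 0.01164\\
$C\delta^{-R}$ & 0.6282 & 0.1662 & 0.04398 & 0.01164
\end{tabular}
\end{center}

\section{Conclusion}

Exact asymptotics like those of~\cite{BCPM18} extend to the individual flows of a server that selects packets at random,
for bounded batches and two weight classes.
Their algebraic nature does not.
For two Bernoulli flows with rational parameters and equal weights,
a combination of the backlogs has an algebraic decay rate only when it aggregates the two flows.
An exact method that covers this policy must therefore go beyond the roots of a polynomial kernel.
Here their role is taken by a separatrix.

Our transcendence proof needs the reduction to a linear equation with $E$-function solutions,
which we do not have for general batches or unequal weights.
We leave open whether $\delta$ is transcendental for every pair of independent flows satisfying~\eqref{eq:hyp2},
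with rational probabilities and weights.

\end{document}
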